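# LOWER BOUNDS AND EXTREMAL BANDWIDTHS FOR THE NAIVE STOPPING RULE IN SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** We ask how accurate the sequential density estimator of Davies and Wegman (1973, 1975) can be made, in terms of its tolerance, by choice of the kernel, the bandwidths and the block size. Let $X_1,X_2,\ldots$ be i.i.d. with density $f$, observed in blocks of $M$, and fix a point $x$. After $n$ blocks the kernel estimate of $f(x)$ is

$$T_n=\frac1{w_n}\sum_{j=1}^{nM}K\Big(\frac{x-X_j}{h_n}\Big),\qquad w_n=nMh_n. \tag{1.1}$$

Bandwidths are indexed here by the number of blocks. The kernel is a bounded integrable Borel function, possibly signed, with

$$\int K(u)\,du=1,\qquad \lim_{|u|\to\infty}K(u)=0, \tag{1.2}$$

and the bandwidths are positive numbers with

$$h_n\to0,\qquad nh_n\to\infty,\qquad h_{n+1}/h_n\to1 . \tag{1.3}$$

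We call $(K,\{h_n\},M)$ a *design*. It does not depend on the tolerance $\varepsilon$. Every choice allowed by Davies and Wegman is a design. With $V_n=T_n-T_{n-1}$, the stopping variable is

$$N=N(\varepsilon)=\inf\{n\ge2:\ 0<|V_n|<\varepsilon\}. \tag{1.4}$$

This is their revised rule $N'$. Their first version also stops when $V_n=0$. Our lower bounds hold for both versions, with the same proofs. Our constructions need (1.4).

Fix $0<a<b$ and $r,L>0$ with $2rb<1$. Let $\mathcal F$ be the class of densities with $a\le f\le b$ and $|f''|\le L$ on $[x-r,x+r]$, and put

$$R(\varepsilon)=\sup_{f\in\mathcal F}E_f\big[(T_N-f(x))^2;\ N<\infty\big].$$

We call a design *polynomial* if, for some $\nu>0$, at least one of the following holds:

(a) $w_n\ge n^{1/\nu}$ for all large $n$;

(b) $\inf_{\mathcal F}P_f(N\le\varepsilon^{-\nu})\ge\frac12$ for all small $\varepsilon$.

The usual bandwidths $Bn^{-\alpha}$, $0<\alpha<1$, satisfy (a). A design that fails (b) has a median sample size that no power of $1/\varepsilon$ bounds.

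Davies and Wegman gave conditions for $N$ to have finite moments and for $T_N$ to be consistent as $\varepsilon\to0$. They suggested heuristically that $\varepsilon=2\delta^{1/2}$ should deliver mean square error $\delta$, and left the theory of this choice open. Their suggestion corresponds to $R(\varepsilon)\le\varepsilon^2/4$. We show that among polynomial designs the best exponent is $3/2$.

(A) No polynomial design has $R(\varepsilon)=O(\varepsilon^{3/2})$.

(B) For every function $g(\varepsilon)\to\infty$, some polynomial design has $R(\varepsilon)\le g(\varepsilon)\varepsilon^{3/2}$ for small $\varepsilon$. It uses the uniform kernel, $M=1$, and bandwidths that make rare, large excursions.

(C) Call the bandwidths *almost decreasing* if, for some constant $\Lambda$, $h_n\le\Lambda h_m$ whenever $m\le n$. No polynomial design with such bandwidths has $R(\varepsilon)=o(\varepsilon)$. The order $\varepsilon$ is attained: with the uniform kernel, a slight zigzag in $h_n$ makes the mean square error asymptotic to a known multiple of $\varepsilon$, uniformly over $\mathcal F$.

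Later work has mostly used other stopping rules. Carroll (1976) and Stute (1983) obtain fixed-width intervals for $f(x)$, in the spirit of Chow and Robbins (1965). Martinsek (1992) and Efromovich (1995) control an integrated risk. The lower bounds of Farrell (1972) relate error to sample size, and so do not limit what a given tolerance can achieve. Wu and Kawai (2025) survey rules for Monte Carlo means, including rules based on successive changes. We know of no earlier lower bound for (1.4) that holds over all kernels and irregular bandwidths.

Section 2 studies small values of $V_n$. Section 3 proves the lower bounds, section 4 gives the two constructions, and section 5 discusses the choice of $\varepsilon$. The letters $c,C$ denote positive constants that may depend on the design and on $\mathcal F$, but not on $\varepsilon$, $n$ or $f$.

**2. Small Values of $V_n$:** We use the Berry–Esseen theorem in the following form (van Beek, 1972). If $Y$ is a sum of independent variables $\xi_j$ and has variance $\sigma^2>0$, then the distribution function of $(Y-EY)/\sigma$ differs from the standard normal one, $\Phi$, by at most $\sigma^{-3}\sum E|\xi_j-E\xi_j|^3$.

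**Lemma 2.1:** Let $Y$ be a finite sum of independent variables with $|\xi_j|\le\varepsilon/150$, and let $\sigma^2=\operatorname{var}Y$.

i. $P(|Y-y|<\varepsilon)\le\varepsilon/\sigma$ for every $y$.

ii. If $EY=0$, then $P(|Y|<\varepsilon)\ge\frac1{40}\min(1,\varepsilon/\sigma)$.

iii. If also $P(\xi_j\ne0)\le\frac18$ for each $j$ and $\sum P(\xi_j\neq0)\ge\frac14$, then the bound in ii holds for $P(0<|Y|<\varepsilon)$.

*Proof:* The probability of any interval differs from its normal approximation by at most $2\varepsilon/(75\sigma)$. This gives i.

Now let $EY=0$. If $\sigma\ge\varepsilon/8$, concavity gives $\Phi(\varepsilon/\sigma)-\frac12\ge\varepsilon/(17\sigma)$. Therefore

$$P(0<Y<\varepsilon)\ge\Big(\frac1{17}-\frac2{75}\Big)\frac\varepsilon\sigma\ge\frac{\varepsilon}{40\sigma},$$

which proves ii and iii in this case. If $\sigma<\varepsilon/8$, then $P(|Y|\ge\varepsilon)\le1/64$, which proves ii.

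For iii, choose a set of indices over which $\sum P(\xi_j\ne0)$ lies in $[\frac18,\frac14]$. The corresponding partial sum is zero with probability at least $3/4$. It has exactly one nonzero term with probability at least $3/32$. So none of its atoms exceeds $29/32$, and by independence $P(Y=0)\le29/32$. Hence $P(0<|Y|<\varepsilon)\ge3/32-1/64>1/40$. □

From here through Lemma 3.2, $K$ has bounded support, which after rescaling we take to lie in $[-1,1]$. We test the rule on densities that are flat near $x$. Choose a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $[x-r,x+r]$ and $b\int\chi<1$. Choose a bounded smooth density $\varphi$ that vanishes on that interval and is positive elsewhere. Put

$$f_\theta=\theta\chi+\Big(1-\theta\int\chi\Big)\varphi,\qquad a\le\theta\le b .$$

Then $f_\theta\in\mathcal F$ is positive, equals $\theta$ near $x$, and satisfies $|\partial_\theta f_\theta|\le C_0f_\theta$ for a constant $C_0$.

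Let $U_{jn}=w_n^{-1}K((x-X_j)/h_n)$ for $j\le nM$, and $U_{jn}=0$ for $j>nM$. Put $D_{jn}=U_{jn}-U_{j,n-1}$, so that $V_n=\sum_jD_{jn}$ is a sum of independent terms.

**Lemma 2.2:** Under $f_\theta$, for all large $n$,

$$EV_n=0,\qquad \sum_jEU_{jn}^2=\theta\|K\|_2^2/w_n .$$

Moreover $\sigma_n^2=\operatorname{var}V_n=o(1/w_n)$, uniformly in $\theta$.

*Proof:* Once $h_{n-1},h_n\le r$, a change of variables gives $ET_n=ET_{n-1}=\theta$, the second identity, and

$$\sigma_n^2\le\frac\theta{w_n}\left[\int\Big\{K(u)-\frac{w_n}{w_{n-1}}K\Big(\frac{h_n}{h_{n-1}}u\Big)\Big\}^2du+\frac{\|K\|_2^2}{n}\right].$$

The bracket tends to zero by (1.3) and the continuity of dilations in $L_2$. □

**3. Lower Bounds:** One observation moves $V_n$ by at most a multiple of $1/w_n$. Once $w_n$ exceeds a large multiple of $1/\varepsilon$, these moves are too small for $V_n$ to avoid $(-\varepsilon,\varepsilon)$. To make this precise, let $\Gamma$ be a constant and put

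$$W=\Gamma/\varepsilon,\qquad q=q(\varepsilon)=\min\{n:w_n\ge W\}.$$

**Theorem 3.1:** Let $K$ vanish outside $[-1,1]$, and let $\Gamma$ be sufficiently large, depending only on the design. Then, as $\varepsilon\to0$,

i. $\varepsilon^{-1/2}\inf_\theta P_\theta(N\le q)\to\infty$;

ii. if the bandwidths are almost decreasing, $\liminf\,\inf_\theta P_\theta(N\le q)>0$.

*Proof of i:* Let $s$ be the last $n<q$ with $w_n\le W/2$. Then $s\to\infty$, and by (1.3), $w_n\ge W/3$ for $s\le n\le q$ when $\varepsilon$ is small. Hence

$$|D_{jn}|\le6\|K\|_\infty/W\le\varepsilon/150,\qquad s<n\le q .$$

Let $\tau_j$ be the first $n\in(s,q]$ with $D_{jn}\ne0$, and let $\tau_j=\infty$ if there is none. The $\tau_j$ are independent, and

$$\sup_jP(\tau_j\le q)\le2b\max_{n\ge s}h_n\to0 .$$

Put $\lambda_n=\sum_jP(D_{jn}\ne0)$.

Suppose first that $\lambda_n\ge\frac14$ for some $n\in(s,q]$. By Lemmas 2.1(iii) and 2.2,

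$$P(N\le q)\ge\tfrac1{40}\min(1,\varepsilon/\sigma_n),\qquad \sigma_n=o(\varepsilon^{1/2}),$$

as required.

Suppose instead that $\lambda_n<\frac14$ for every $n\in(s,q]$. Let $\tau=\min_j\tau_j$. Given $\tau\ge n$, the events $\{\tau_j=n\}$ are independent. Their conditional probabilities have a sum $\pi\le2\lambda_n\le\frac12$. Exactly one of them occurs with conditional probability at least

$$\pi(1-\pi)\ge\tfrac12P(\tau=n\mid\tau\ge n).$$

In that case $V_n$ has exactly one nonzero term, so $0<|V_n|<\varepsilon$. Summing over $n$ gives $P(N\le q)\ge\frac12P(\tau\le q)$.

By Minkowski's inequality and Lemma 2.2,

$$\sum_jP(\tau_j\le q)\ge cW^2\sum_jE(U_{jq}-U_{js})^2\ge cW^2\big(w_s^{-1/2}-w_q^{-1/2}\big)^2\ge cW .$$

Thus $P(\tau\le q)\ge1-e^{-cW}$, and $P(N\le q)\ge\frac14$ for small $\varepsilon$.

*Proof of ii:* Now $w_n\ge W/(3\Lambda)$ for $q/2-1\le n\le q$. Let $\mathcal J$ be the set of even integers in $(q/2,q]$. For $n\in\mathcal J$ and $\Gamma$ large we have $|D_{jn}|\le\varepsilon/600$. Put

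$$G_n=\{|V_n|<\varepsilon/4\},\qquad \rho_n=\min\{1,\varepsilon/(4\sigma_n)\}.$$

By Lemmas 2.1(ii) and 2.2, $P(G_n)\ge\rho_n/40\ge c\varepsilon^{1/2}$.

Let $m<n$ belong to $\mathcal J$. The $D_{jn}$ with $j\le(n-1)M$ are identically distributed. So the conditional variance of $V_n$ given the first $m$ blocks is at least

$$\sigma_n^2\,\frac{n-m-1}{n-1}\ge\sigma_n^2\,\frac{n-m}{2q}.$$

Lemma 2.1(i) then gives

$$P(G_m\cap G_n)\le40\,P(G_m)P(G_n)\Big(\frac{2q}{n-m}\Big)^{1/2}.$$

Let $Z=\sum_{n\in\mathcal J}1_{G_n}/P(G_n)$. Since $q\ge c/\varepsilon$,

$$EZ=|\mathcal J|,\qquad EZ^2\le C(q\varepsilon^{-1/2}+q^2)\le Cq^2 .$$

By the Paley–Zygmund inequality, $Z\ge|\mathcal J|/2$ with probability at least $c$. On that event at least $cq\varepsilon^{1/2}$ of the $G_n$ occur.

Following Davies and Wegman, write $V_n=A_n+B_n$, where $B_n$ is the contribution of the newest block. For $\Gamma$ large, $|B_n|\le\varepsilon/4$, so $G_n$ implies $|A_n|<\varepsilon/2$. The last event is determined by the first $n-1$ blocks.

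Each summand of $B_n$ is nonzero with a probability between $ch_n$ and $\frac12$. So no atom of $B_n$ exceeds $1-ch_n$, and here $h_n\ge cW/q$. Hence, at every $n\in\mathcal J$ with $|A_n|<\varepsilon/2$, the conditional probability of $0<|V_n|<\varepsilon$ given the past is at least $cW/q$. The probability of passing $cq\varepsilon^{1/2}$ such stages without stopping is at most $\exp(-cW\varepsilon^{1/2})$, which tends to zero. □

An early stop need not by itself mean a large error, since the rule might select the stages at which $T_n$ happens to be accurate. The next lemma excludes this. Its proof is the argument of van Trees (see Gill and Levit, 1995), applied on an event that may be rare.

**Lemma 3.2:** Let $K$ vanish outside $[-1,1]$. For an integer $t\ge2$ put

$$H_j=\max\{h_n:\ j/M\le n\le t\},\qquad I_t=\sum_{j\le tM}H_j .$$

If $\inf_\theta P_\theta(N\le t)\ge p$, then $R(\varepsilon)\ge cp^2/(1+pI_t)$.

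*Proof:* Censor $X_j$ whenever $|X_j-x|>H_j$, and let $y$ be the resulting data for $j\le tM$. Then $y$ determines $T_1,\ldots,T_t$. It therefore determines the event $\Omega=\{N\le t\}$, and $T_N$ on that event.

The likelihood $\mathcal L_\theta(y)$ is a product of factors affine in $\theta$. So $J=-\partial_\theta^2\log\mathcal L_\theta$ is the sum of the squares of their logarithmic derivatives. An uncensored observation contributes at most $C_0^2$. A censored one has the factor $1-\pi_j$, where $\pi_j=P_\theta(|X_j-x|\le H_j)$. Since $|\partial_\theta\pi_j|\le C_0\min(\pi_j,1-\pi_j)$, it contributes at most $2C_0^2\pi_j$.

Let $S$ be the number of uncensored observations, and let $\mu=E_\theta S=\sum\pi_j\le CI_t$. Then

$$J\le C_0^2(S+2\mu)\le C_0^2\Big\{4\mu+\frac{(S-\mu)^2}{4\mu}\Big\}.$$

As $\operatorname{var}S\le\mu$, it follows that

$$E_\theta[J;\Omega]\le C\{I_tP_\theta(\Omega)+1\}. \tag{3.1}$$

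Give $\theta$ a prior density $\psi$ proportional to $(\theta-a)^2(b-\theta)^2$. The function $J_0=-(\log\psi)''$ is positive and has finite prior mean. For fixed $y\in\Omega$ put $u(\theta)=\psi(\theta)\mathcal L_\theta(y)$. Both $u$ and $u'$ vanish at $a$ and $b$, so

$$\int(T_N-\theta)\,u'\,d\theta=\int u\,d\theta,\qquad \int\frac{u'^2}{u}\,d\theta=\int(J+J_0)\,u\,d\theta .$$

Integrate over $y\in\Omega$ and apply the Cauchy–Schwarz inequality. Under the joint law of $\theta$ and $y$, (3.1) yields

$$P(\Omega)^2\le E[(T_N-\theta)^2;\Omega]\;E[J+J_0;\Omega]\le CR(\varepsilon)\{I_tP(\Omega)+1\}.$$

Finally $P(\Omega)\ge p$, and $z^2/(1+zI_t)$ increases with $z$. □

Kernels with unbounded support, and smooth kernels, already fail at the first comparison.

**Lemma 3.3:** Consider any design.

i. If $K$ does not vanish almost everywhere outside some bounded set, then $\inf_\varepsilon R(\varepsilon)>0$.

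ii. If $K$ is Lipschitz, then $R(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. The densities $f_a$ and $f_b$ suffice for this bound.

*Proof:* i). By (1.2) there is a distance $D>r$ such that $|V_2|<\varepsilon$ and $|T_2|<a/2$ whenever the first $2M$ observations are all farther than $D$ from $x$. Beyond that distance choose disjoint sets $E_1,E_2$ of finite positive measure, and $\eta>0$, such that $|K((x-y)/h_2)|$ is at least $\eta$ on $E_1$ and less than $\eta$ on $E_2$.

Let $f=a$ on $[x-r,x+r]$, and give each $E_i$ half of the remaining mass. Given $X_1,\ldots,X_{2M-1}$, the difference $V_2$ vanishes for only one value of $K((x-X_{2M})/h_2)$. So it is nonzero for all $X_{2M}\in E_1$ or for all $X_{2M}\in E_2$. Hence $R(\varepsilon)\ge a^2(1-2ra)^{2M}/8$.

ii). The difference $V_2$ is a Lipschitz function on $\mathbb R^{2M}$, and a sum of functions of single coordinates, each tending to zero at infinity. Those of the first block have negative integral and those of the second have positive integral. Thus $V_2$ is negative at some point and positive at another.

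For small $\varepsilon$, every slight translate of the segment joining these points contains a piece of length at least $c\varepsilon$ on which $0<V_2<\varepsilon$. By Fubini's theorem, $\{0<V_2<\varepsilon\}$ meets a fixed compact set in measure at least $c\varepsilon$. On that compact set the joint densities under $f_a$ and $f_b$ are bounded below. Now use $(T_2-a)^2+(T_2-b)^2\ge(b-a)^2/2$. □

**Theorem 3.4:** Every polynomial design satisfies

$$\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon^{3/2}}=\infty,\qquad \lim_{\varepsilon\to0}\frac{R(\varepsilon)\log(1/\varepsilon)}{\varepsilon^{3/2}}=\infty . \tag{3.2}$$

If its bandwidths are almost decreasing, then

$$\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon}>0,\qquad \liminf_{\varepsilon\to0}\frac{R(\varepsilon)\log(1/\varepsilon)}{\varepsilon}>0 . \tag{3.3}$$

*Proof:* By Lemma 3.3(i) we may assume that $K$ vanishes outside $[-1,1]$. Put

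$$p=p(\varepsilon)=\min\{\tfrac12,\ \inf_\theta P_\theta(N\le q)\}.$$

By Theorem 3.1, $p/\varepsilon^{1/2}\to\infty$, and $p$ is bounded below in the almost decreasing case. We shall use the bound

$$I_t\le(1+\log tM)\max_{n\le t}w_n, \tag{3.4}$$

which holds because $H_j\le j^{-1}\max_{n\le t}w_n$.

Take $t=\min(q,\lfloor\varepsilon^{-\nu-1}\rfloor)$, with $\varepsilon$ small. Under (a), $t=q$. Under (b), either $t=q$ or $P_\theta(N\le t)\ge\frac12$. In all cases $\inf_\theta P_\theta(N\le t)\ge p$. Since $w_n\le2W$ for $n\le q$, (3.4) gives $I_t\le C\varepsilon^{-1}\log(1/\varepsilon)$. By Lemma 3.2,

$$R(\varepsilon)\ge cp\varepsilon/\log(1/\varepsilon).$$

This proves the second assertion in each of (3.2) and (3.3).

For the first assertions, suppose that $w_n/n^\gamma$ is unbounded for some $\gamma\in(0,1)$. Then there are infinitely many $t$ with $w_n\le w_t(n/t)^\gamma$ for all $n\le t$. For such a $t$ take $\varepsilon=\Gamma/w_t$, so that $q=t$. We have $H_j\le w_t\,j^{\gamma-1}(tM)^{-\gamma}$, whence

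$$I_t\le w_t/\gamma=\Gamma/(\gamma\varepsilon).$$

Lemma 3.2 gives $R(\varepsilon)\ge cp\varepsilon$ along this sequence of tolerances, as required.

Otherwise $w_n=O(n^\gamma)$ for every $\gamma>0$. Then (a) fails, so (b) holds. With $t=\lfloor\varepsilon^{-\nu}\rfloor$, (3.4) gives $I_t\le\varepsilon^{-1/2}$ for small $\varepsilon$. Lemma 3.2 now gives the stronger bound $R(\varepsilon)\ge c\varepsilon^{1/2}$. □

**4. Bandwidths Attaining the Bounds:** In this section $M=1$ and $K=\frac12 1_{[-1,1]}$. Thus $T_n=S_n/(2w_n)$, where $S_n$ counts the $j\le n$ with $|X_j-x|\le h_n$. We specify $w_n$ and set $h_n=w_n/n$.

Both constructions use the fact that $S_n$ is an integer. If $w_n/w_{n-1}=i/i'$ with $i,i'$ positive integers, then $2w_nV_n=S_n-(i/i')S_{n-1}$ is a multiple of $1/i'$. Therefore, whatever the data,

$$N=n\quad\text{is impossible unless}\quad 2i'w_n\varepsilon>1 . \tag{4.1}$$

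**Lemma 4.1:** Suppose $cn^\gamma\le w_n\le Cn^{4/5}$ for some $\gamma>0$. Then, uniformly in $f\in\mathcal F$,

$$E|T_n-f(x)|^s\le C_sw_n^{-s/2}\quad(s\ge1),\qquad E\sup_n|T_n-f(x)|^4\le C .$$

*Proof:* When $h_n\le r$, the count $S_n$ is binomial with mean of order $w_n$, and the bias of $T_n$ is $O(h_n^2)=O(w_n^{-1/2})$. The usual binomial moment bounds give the first assertion. For the finitely many other $n$, use $0\le T_n\le1/(2h_n)$. For the second assertion, sum the first over $n$ with $s\ge4$ and $s\gamma>2$. □

In the first construction $w_n$ usually rests at a level so low that (4.1) forbids stopping. Occasionally it climbs quickly to about $n^{4/5}$ and returns, so that the rule has very few opportunities to stop by accident.

**Theorem 4.2:** Let $g(\varepsilon)\to\infty$ as $\varepsilon\to0$. There are bandwidths satisfying (1.3) and (a) such that, with the uniform kernel and $M=1$, $N$ is almost surely finite for every $f\in\mathcal F$, and

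i. $R(\varepsilon)\le g(\varepsilon)\,\varepsilon^{3/2}$ for small $\varepsilon$;

ii. $\sup_{\mathcal F}E|T_N-f(x)|\le g(\varepsilon)\,\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$;

iii. $\sup_{\mathcal F}P(N>\varepsilon^{-5/2-\eta})\to0$ as $\varepsilon\to0$, for every $\eta>0$.

*Proof:* We first define the bandwidths, then bound the chance of stopping at one stage, and finally sum over stages.

*The bandwidths.* Choose a nondecreasing, unbounded, integer-valued function $\kappa$ on $[100,\infty)$ with

$$2\le\kappa(\ell)\le\log_2\ell,\qquad \kappa\big(20\log_2(1/\varepsilon)\big)^4=o(g(\varepsilon)).$$

Starting from $\ell_1=100$, put $k_m=\kappa(\ell_m)$ and $\ell_{m+1}=\ell_m+\lceil\ell_m/k_m\rceil$. Define

$$P_m=2^{\ell_m},\qquad Q_m=2^{\lfloor\ell_m/50\rfloor},\qquad n_m=2^{\lceil5\ell_m/4\rceil}.$$

Let $w_n=Q_1$ for $n\le n_1$. After stage $n_m$ the sequence makes its $m$th excursion. It climbs from $Q_m$ to $P_m$, one step per stage, through the distinct numbers

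$$2^ji/k_m,\qquad j=0,1,\ldots,\quad k_m\le i\le2k_m .$$

It then descends through the same numbers to $Q_{m+1}$, and rests there until stage $n_{m+1}$. The excursion fits, since it takes at most $2k_m\ell_m<n_m\le n_{m+1}-n_m$ stages.

At a resting stage $w_n/w_{n-1}=1$. At a moving stage this ratio is $(i+1)/i$ or $i/(i+1)$, with $k_m\le i<2k_m$. Also $cn^{1/125}\le w_n\le Cn^{4/5}$. Thus (1.3), (a) and Lemma 4.1 all apply.

*One moving stage.* Let $n$ be a moving stage of the $m$th excursion, with $m$ large. Then $|h_n/h_{n-1}-1|\ge1/(4k_m)$. Let $\tilde T_n$ be whichever of $T_{n-1},T_n$ has the smaller bandwidth. Among $X_1,\ldots,X_{n-1}$, let $Y_0$ count those in the smaller window, and let $Y_1$ count those in the larger window but not the smaller.

The pair $(Y_0,X_n)$ determines $\tilde T_n$. Given this pair, $Y_1$ is binomial with $n-1-Y_0$ trials and a success probability between $ch_n/k_m$ and $\frac12$. Moreover $V_n$ is an affine function of $Y_1$, with slope at least $1/(3w_n)$ in absolute value.

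On $\{Y_0\le n/2\}$, each atom of this binomial law is at most $C(k_m/w_n)^{1/2}$. At most $1+6\varepsilon w_n$ values of $Y_1$ give $|V_n|<\varepsilon$, and at most one gives $V_n=0$. Also $P(Y_0>n/2)\le e^{-cn}$. With Lemma 4.1 we obtain, for $s=1,2$,

$$E\big[|\tilde T_n-f(x)|^s;\ |V_n|<\varepsilon\big]\le Cw_n^{-s/2}(1+\varepsilon w_n)(k_m/w_n)^{1/2}, \tag{4.2}$$

and also $P(V_n=0)\le C(k_m/w_n)^{1/2}$.

Let $t_m$ be the stage at which the $m$th excursion reaches its peak $P_m$. Lemma 4.1 gives $EV_{t_m}^2\le C/P_m$, so

$$P(N>t_m)\le P(|V_{t_m}|\ge\varepsilon)+P(V_{t_m}=0)\le\frac{C}{\varepsilon^2P_m}+C\Big(\frac{k_m}{P_m}\Big)^{1/2}. \tag{4.3}$$

Letting $m\to\infty$ shows that $N<\infty$ almost surely. For iii, take the first $m$ with $P_m\ge\varepsilon^{-2-\eta/2}$, and use $t_m\le4P_m^{5/4}$ and $\ell_{m+1}/\ell_m\to1$.

*Summation.* Put $\ell=\log_2(1/\varepsilon)$, and let $m^*$ be the first $m$ with $\ell_m\ge10\ell$. For small $\varepsilon$ we have $\ell_{m^*}\le20\ell$, and $k=k_{m^*}\le\kappa(20\ell)$. By (4.3), $P(N>t_{m^*})\le C\varepsilon^4$. The Cauchy–Schwarz inequality and Lemma 4.1 then give

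$$E\big[|T_N-f(x)|^s;\ N>t_{m^*}\big]\le C\varepsilon^2,\qquad s=1,2. \tag{4.4}$$

At a resting stage before $t_{m^*}$ we have $w_n\le\varepsilon^{-2/5}$, so (4.1) forbids stopping. At a moving stage up to $t_{m^*}$, (4.1) forbids stopping unless $w_n>1/(4k\varepsilon)$. For the stages that remain, the right side of (4.2) is at most

$$Ck^{3/2}\varepsilon\,w_n^{(1-s)/2}.$$

These stages belong to excursions with $\ell/2\le\ell_m\le20\ell$. There are at most $Ck$ such excursions, because $\ell_{m+1}\ge(1+1/k)\ell_m$ for $m\le m^*$. Each has at most $Ck$ moving stages with $w_n$ in any one interval $[2^j,2^{j+1})$.

For $s=2$ the sum over $j$ is geometric, and the total is at most

$$Ck^2\cdot k^{3/2}\varepsilon\,(k\varepsilon)^{1/2}=Ck^4\varepsilon^{3/2}.$$

For $s=1$ the total is at most $Ck^{7/2}\varepsilon\ell$. Since $|T_N-\tilde T_N|<\varepsilon$, these bounds and (4.4) prove i and ii. □

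The second construction perturbs $n^{-\alpha}$ by only $O(1/n)$. This is enough to make (1.4) stop when the estimated variance $T_{n-1}/(2w_n)$ falls below a prescribed level, which is the principle of Chow and Robbins (1965) and Carroll (1976).

**Theorem 4.3:** Fix $\frac15<\alpha<1$ and $0<d<1/(4b)$. Use the uniform kernel and $M=1$. Let $w_n=dk_n$, where $k_n$ is the least integer that is at least $n^{1-\alpha}/d$ and has the parity of $n$. Put

$$\delta=\frac{\varepsilon}{2d},\qquad n_0=\Big(\frac{f(x)}{2\delta}\Big)^{1/(1-\alpha)}.$$

Then $N$ is almost surely finite for $f\in\mathcal F$. As $\varepsilon\to0$, uniformly in $f\in\mathcal F$,

i. $N/n_0\to1$ in probability;

ii. $(T_N-f(x))/\delta^{1/2}$ converges in law to the standard normal;

iii. $E(T_N-f(x))^2/\delta\to1$.

*Proof:* To obtain uniformity, we allow $f\in\mathcal F$ to vary with $\varepsilon$. For large $n$ the difference $e_n=k_n-k_{n-1}$ is $\pm1$, and

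$$2w_nV_n=(S_n-S_{n-1})-2e_nd\,T_{n-1}.$$

Consequently, if $0<T_{n-1}\le1/(4d)$, then

$$|V_n|\ge dT_{n-1}/w_n,\quad\text{with equality when } S_n=S_{n-1}. \tag{4.5}$$

The right side is less than $\varepsilon$ exactly when $T_{n-1}/(2w_n)<\delta$.

By (4.1) with $i'=k_{n-1}$, we always have $N\ge n'=c\,\varepsilon^{-1/(2-2\alpha)}$. Fix $\eta\in(0,\frac12]$. By Lemma 4.1 with $s$ large, outside an event of probability $O(\varepsilon^3)$ all the $T_{n-1}$ with $n\ge n'$ lie within any prescribed distance of $f(x)$. Off this event (4.5) shows two things: $N>(1-\eta)n_0$, and $N\le n$ for any $n\ge(1+\eta)n_0$ with $S_n=S_{n-1}$.

Take a fixed number $m$ of stages, evenly spread between $(1+\eta)n_0$ and $(1+2\eta)n_0$. At such a stage the difference of the two windows has length $(2d+o(1))/n$, and these $m$ sets are disjoint for small $\varepsilon$. The numbers of earlier observations in them are asymptotically independent Poisson variables with mean $2df(x)<\frac12$. The newest observation lies in its window with probability $o(1)$.

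Hence the probability that $S_n\ne S_{n-1}$ at all $m$ stages is at most $(1-e^{-1/2})^m+o(1)$. As $m$ and $\eta$ are arbitrary, i follows. The same argument at arbitrarily late stages, with $\varepsilon$ fixed, shows that $N<\infty$ almost surely.

Next let $F(u)=P(|X_1-x|\le u)$ and

$$Z(n,u)=\#\{j\le n:|X_j-x|\le u\}-nF(u).$$

If $u_0<u_1$, $F(u_1)\le\frac12$ and $\mu=t\{F(u_1)-F(u_0)\}$, then

$$E\max_{n\le t}\ \sup_{u_0\le u\le u_1}|Z(n,u)-Z(n,u_0)|^4\le C(\mu+\mu^2). \tag{4.6}$$

To see this, apply Doob's inequality twice. The inner supremum is a submartingale in $n$, and $\{Z(t,u)-Z(t,u_0)\}/\{1-F(u)+F(u_0)\}$ is a martingale in $u$.

For $|n/n_0-1|\le\eta$ and $\varepsilon$ small, the bandwidths vary by a relative amount at most $C\eta$. Apply (4.6) once to this change of window, and once to the observations that arrive during this range of $n$. The oscillation of $Z(n,h_n)$ over the range then has fourth moment at most $C\eta^2n_0^{2-2\alpha}$. This verifies the condition of Anscombe (1952). At stage $\lfloor n_0\rfloor$ the estimate is asymptotically normal with variance asymptotic to $\delta$. Throughout the range the bias is $O(n_0^{-2\alpha})=o(\delta^{1/2})$. With i, this proves ii.

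Finally, (4.6) with $u_0=0$, summed over dyadic ranges of $n$, gives

$$E\sup_{n\ge n_0/2}|T_n-f(x)|^4\le C\delta^2 .$$

So $(T_N-f(x))^2/\delta$, restricted to $\{N\ge n_0/2\}$, is uniformly integrable. The complementary event has probability $O(\varepsilon^3)$, and by Lemma 4.1 it contributes $O(\varepsilon^{3/2})=o(\delta)$ to the mean square error. This proves iii. □

These bandwidths satisfy $h_n\sim n^{-\alpha}$. They are therefore almost decreasing and satisfy (a), so the exponent in (3.3) cannot be improved.

**5. Concluding Remarks:** Suppose that mean square error $\delta$ is wanted throughout $\mathcal F$, with $\delta$ small. By Theorem 3.4, a polynomial design requires a tolerance no larger than about $\delta^{2/3}$, up to a logarithmic factor. With almost decreasing bandwidths, or by Lemma 3.3 with a Lipschitz kernel, the tolerance must be about $\delta$ or smaller. The choice $\varepsilon=2\delta^{1/2}$ fails for every polynomial design. Theorem 4.3 supplies an asymptotically correct choice, $\varepsilon=2d\delta$, for which only an upper bound on $f(x)$ needs to be known.

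The design of Theorem 4.2 is an extremal example and is not meant for practice. Its mean absolute error is nearly $\varepsilon$, at a sample size that nearly matches Farrell's rate $n^{-2/5}$. In this sense the square root heuristic can almost be realized. It fails for squared error because no choice of bandwidths removes the early stops of Theorem 3.1, whose probability exceeds $\varepsilon^{1/2}$.

Three cases are not covered. We have not treated designs in which $M$ or the bandwidths depend on $\varepsilon$. We do not know whether (3.2) holds for designs that are not polynomial. Finally, Lemma 3.3(i) uses the fact that $\mathcal F$ leaves the tails of $f$ unrestricted. For compactly supported or Lipschitz kernels the proofs use only the fixed family $f_\theta$. For other kernels, the best exponent under tail restrictions remains open.
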